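# Spatially Adaptive Estimation with Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Goswami call an estimator spatially adaptive if it satisfies an oracle inequality on every subregion of its domain. We ask whether least squares with a convex penalty can have this property. We give an exact formula for the worst case local excess risk of a norm penalized estimator, in terms of sections of the dual ball. Pruning the thin sections then yields, for any family of overlapping regions with linear models on them, one norm that satisfies all the local oracle inequalities with leading constant one. On a lattice with $N$ points, a region made of $k$ rectangular pieces costs $O(\sigma^2k\log(eN/k))$, in every dimension and with no bound on the signal. Such penalties are necessarily complicated. In dimension $d\ge2$, no generalized lasso of polynomial size is spatially adaptive. In dimension $d\ge3$, every spatially adaptive convex penalty solves tensor PCA below its conjectured computational threshold, although sleeping experts are spatially adaptive for bounded signals in near linear time.

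## 1. Introduction

Many popular estimators of piecewise regular signals minimize the squared error plus a convex penalty. Soft wavelet shrinkage, total variation denoising and trend filtering are examples. Their classical oracle inequalities control the error summed over the whole domain.

Chatterjee and Goswami [CG22] asked for more: an oracle inequality on each subregion, valid whatever the signal does elsewhere. They obtained one from a sleeping experts algorithm, and noted that no such bound was known for the standard batch estimators. We study the whole class of convex penalties, through two questions.

1. **Q1:** *Is there any convex penalty for which penalized least squares is spatially adaptive? Can it attain the optimal remainder on all regions at once?* The difficulty is overlap. A term that flattens the estimate along the columns of an image biases it along a row that crosses them.

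2. **Q2:** *Can such a penalty be of lasso type, or at least give a polynomial time estimator?*

The answer to Q1 is yes. The answer to the first part of Q2 is no in dimension $d\ge2$. Under the tensor PCA conjecture, the answer to the second part is no in dimension $d\ge3$.

### 1.1. Problem Setting

Let $K$ be a finite set with $|K|=N$. In Sections 4 and 5 it is the lattice $L_{d,n}=[n]^d$ with $d$ fixed. We observe
$$y=\theta^*+\sigma\epsilon\in\mathbb R^K,$$
where $\sigma>0$ is known. Throughout, $G$ is a standard Gaussian vector in $\mathbb R^K$ with law $\gamma$, and $G_0$ is an independent standard Gaussian variable. We assume that the entries of $\epsilon$ are independent and that
$$\mathbb E\,\varphi(\epsilon_u)\le\mathbb E\,\varphi(G_0)\qquad\text{for all }u\in K\text{ and all convex }\varphi:\mathbb R\to\mathbb R.\tag{1}$$

This covers mean zero sub-Gaussian errors once $\sigma$ is multiplied by an absolute constant $c$. Indeed, the tail bounds $\mathbb P(\pm\epsilon_u\ge x)\le2e^{-x^2/2}$ give $\mathbb E(\pm\epsilon_u-a)_+\le\mathbb E(cG_0-a)_+$ for all $a\ge0$, which is the usual criterion for convex order.

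A *convex penalty* is a deterministic, closed, proper convex function $g$ on $\mathbb R^K$. Its estimator is
$$\hat\theta(y)=\operatorname*{argmin}_\theta\ \tfrac12\|y-\theta\|^2+g(\theta),\tag{2}$$
where $\|\cdot\|$ is the Euclidean norm. The map $y\mapsto\hat\theta(y)$ is 1-Lipschitz.

We write $\theta_S$ for the restriction of $\theta$ to $S\subset K$, and identify $\mathbb R^S$ with the vectors that vanish off $S$. We put ${\rm MSE}(\hat\theta_S,\theta^*_S)=|S|^{-1}\mathbb E\|\hat\theta_S-\theta^*_S\|^2$. The constants $c,C$ depend only on their subscripts.

### 1.2. Local Models and Spatial Adaptivity

A *local model* is a pair $(S,F)$, where $S\subset K$ and $F$ is a linear subspace of $\mathbb R^S$. The excess loss on this model is
$$\mathcal E(S,F)=\|\hat\theta_S-\theta^*_S\|^2-\min_{f\in F}\|f-\theta^*_S\|^2 .$$

In the main example, $S$ is a disjoint union of $k$ rectangles and $F$ consists of the functions that are constant, or polynomial, on each. Spatial adaptivity in the sense of [CG22, Section 1.2] asks that one estimator satisfy
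$$\mathbb E\,\mathcal E(S,F)\le\sigma^2k\,{\rm polylog}(N)$$
for all these models. No regularity is assumed of $\theta^*$ outside $S$.

### 1.3. Summary of Results

1. For a norm penalty and Gaussian noise, we compute $\sup_{\theta^*}\mathbb E\,\mathcal E(S,F)$ exactly. It is determined by the thinnest of a family of parallel sections of the dual ball (Theorem 2.3).

2. For any countable family of local models, we construct a convex body with no thin sections. Its support function satisfies all the local oracle inequalities, with remainders given by Bonferroni critical values (Theorem 3.1). This is our main result. We apply it to piecewise polynomials (Theorem 4.1) and to functions of bounded variation (Theorem 4.2).

3. A convex penalty that is accurate on constant slices of the lattice must also denoise every rank one sign tensor (Theorem 5.1). The inequality behind this fact rules out lasso type penalties for $d\ge2$ (Theorem 5.2). Conditionally, it rules out all polynomial time convex penalties for $d\ge3$ (Corollary 5.3).

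### 1.4. Closely Related Works

The closest result is that of [CG22]. For a region with $k$ constant rectangular pieces, its remainder is of order
$$(\sigma^2\log N+\|\theta^*\|_\infty^2)\,k\,(\log N)^{d+1}.$$
Section 6.3 there notes that $d$ of these logarithms can be removed with more computation. Our remainder is of order $\sigma^2k\log(eN/k)$. On the other hand, their estimator is online and fast, and ours is neither.

Guarantees on overlapping groups also appear in multi-group learning; see [TH22] and the fast rates in [SCGS26]. Those works treat random designs and bounded losses, by aggregation or decision lists. Pointwise results for total variation denoising itself appear in [Z26] and [CGh26].

Our risk formula is a local version of a formula of Oymak and Hassibi [OH16] for the total risk. The three point identity in its proof is the standard route to leading constant one; see [BLT17]. When every region equals $K$, standard arguments for atomic norms [BTR13] give bounds like Theorem 3.1. The new content concerns overlapping proper subregions.

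The pruning idea comes from combinatorics. It is how one finds a subgraph of large minimum degree, and it appears as the thickness lemma of Raz and McKenzie [RM99]. We use it for convex sets under Gaussian measure.

Celentano and Montanari [CM22] prove a different barrier for convex penalties, concerning global risk under random designs. Barak and Moitra [BM16] relate tractable tensor norms to average case hardness. To our knowledge, no link between local adaptivity and tensor problems has been noted before.

## 2. Norm Penalties and Sections of the Dual Ball

Let $Z\subset\mathbb R^K$ be nonempty, compact and convex, and let $h_Z(\theta)=\max_{z\in Z}\langle z,\theta\rangle$. Every norm has this form, with $Z$ its dual ball. For $g=\sigma h_Z$, Moreau's identity [R70, Theorem 31.5] gives
$$\hat\theta=y-\Pi_{\sigma Z}\,y,$$
where $\Pi$ denotes Euclidean projection.

Fix a local model $(S,F)$, and let $V$ be the orthogonal complement of $F$ in $\mathbb R^S$. For $z\in Z$ define the *section* through $z$ and its *thinness* by
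$$Z(z)=\{z'_S:\ z'\in Z,\ z'-z\in V\},\qquad \tau(z;Z)=\mathbb E\,{\rm dist}^2\big(G_S,Z(z)\big).$$
Both depend on $z$ only through the coset $z+V$. Put $\tau(Z)=\sup_{z\in Z}\tau(z;Z)$.

**Lemma 2.1.** *The function $z\mapsto\tau(z;Z)$ is convex and lower semicontinuous on $Z$.*

*Proof.* For fixed $x$, ${\rm dist}^2(x,Z(z))$ is the minimum over $z'$ of the continuous convex function $\|x-z'_S\|^2$ on the compact convex set $\{(z,z')\in Z^2:z'-z\in V\}$. It is therefore convex and lower semicontinuous in $z$. Take expectations and use Fatou's lemma. ∎

The next proposition is deterministic.

**Proposition 2.2** (local error bound for arbitrary noise). *Let $\sigma=1$, and let $f$ be the projection of $\theta^*_S$ onto $F$. Let $\bar z$ minimize*
$$z\mapsto\tfrac12\|y_{S^c}-z_{S^c}\|^2-\langle f,z_S\rangle$$
*over $Z$. Then $\mathcal E(S,F)\le{\rm dist}^2(\epsilon_S,Z(\bar z))$.*

**Remark.** The point $\bar z$ can be chosen without looking at $\epsilon_S$. Thus the data outside $S$ decide which section is relevant, but they cannot correlate it with the noise inside $S$.

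*Proof.* Let $z=\Pi_Zy$, so that $\hat\theta=y-z$. Subscripts on inner products indicate the coordinates summed over. The first order condition for $\bar z$, tested at $z$, reads
$$\langle y-\bar z,\bar z-z\rangle_{S^c}+\langle f,\bar z-z\rangle_S\ge0 .$$
Adding $\|\bar z_{S^c}-z_{S^c}\|^2$ to the left side replaces $y-\bar z$ by $\hat\theta$.

Now take any $z'\in Z\cap(\bar z+V)$. It agrees with $\bar z$ off $S$, and $\langle f,z'\rangle_S=\langle f,\bar z\rangle_S$. Hence
$$\langle\hat\theta,z'-z\rangle_{S^c}+\langle f,z'-z\rangle_S\ge0 .$$
Since $z$ is the projection of $y$, we also have $\langle\hat\theta,z'-z\rangle\le0$. Subtracting gives $\langle\hat\theta-f,z'-z\rangle_S\le0$.

Put $u=\hat\theta_S-f$ and $e=z'_S-\epsilon_S$. Then $z'_S-z_S=\hat\theta_S-\theta_S^*+e$, and
$$2\langle u,\hat\theta_S-\theta^*_S\rangle=\|u\|^2+\mathcal E(S,F).$$
Therefore $\mathcal E(S,F)\le-\|u\|^2-2\langle u,e\rangle\le\|e\|^2$. Minimize over $z'$. ∎

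**Theorem 2.3** (exact local excess risk). *Let $g=\sigma h_Z$. Under (1), for every $\theta^*$ and $x\ge0$,*
$$\mathbb E\,\mathcal E(S,F)\le\sigma^2\tau(Z),\qquad\mathbb P\Big(\mathcal E(S,F)>\sigma^2\big(\sqrt{\tau(Z)}+\sqrt{2x}\big)^2\Big)\le e^{-x}.\tag{3}$$
*If $\epsilon$ is standard Gaussian, then*
$$\sup_{\theta^*\in\mathbb R^K}\mathbb E\,\mathcal E(S,F)=\sup_{\theta^*:\ \theta^*_S\in F}\mathbb E\|\hat\theta_S-\theta^*_S\|^2=\sigma^2\tau(Z).\tag{4}$$

*Proof.* By scaling, take $\sigma=1$. Condition on $\epsilon_{S^c}$, which fixes $\bar z$. The function $D={\rm dist}(\cdot,Z(\bar z))$ is nonnegative, convex and 1-Lipschitz. Applying (1) one coordinate at a time, and then Gaussian concentration, gives for $t\geq0$
$$\mathbb ED(\epsilon_S)^2\le\mathbb ED(G_S)^2\le\tau(Z),\qquad\mathbb Ee^{tD(\epsilon_S)}\le\mathbb Ee^{tD(G_S)}\le e^{t\sqrt{\tau(Z)}+t^2/2}.$$
Proposition 2.2 and Chernoff's bound yield (3).

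For (4), let $R$ be the second supremum. It suffices to show $\tau(Z)\le R$. Let $P$ be the orthogonal projection of $\mathbb R^K$ onto $V^\perp$. Suppose first that $z\in Z$ and that $Pz$ is an exposed point of $PZ$. Then there is $u\in V^\perp$ for which the maximizers of $\langle u,\cdot\rangle$ on $Z$ form exactly the set $Z\cap(z+V)$.

Take $\theta^*=tu$. This is allowed, since $u\in V^\perp$ means $u_S\in F$. The residual $z_t=\Pi_Z(tu+G)$ maximizes $t\langle u,z'\rangle-\frac12\|z'-G\|^2$ over $z'\in Z$. As $Z$ is compact, every limit point of $z_t$ as $t\to\infty$ lies in $Z\cap(z+V)$. Since $\hat\theta-\theta^*=G-z_t$, Fatou's lemma gives $\tau(z;Z)\le R$.

By Lemma 2.1, the set $\{Pz:z\in Z,\ \tau(z;Z)\le R\}$ is compact and convex. We have shown that it contains all exposed points of $PZ$. A compact convex set is the closed convex hull of its exposed points [R70, Section 18], so this set is all of $PZ$. ∎

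**Example 2.4** (Haar soft thresholding in one dimension). Let $K=[n]$ with $n$ a power of two. Let $Z$ be the set of vectors whose Haar coefficients all lie in $[-\lambda,\lambda]$, with $\lambda^2=2\log n$. Let $S$ be a dyadic interval and $F$ the constants.

Then $V$ is spanned by the Haar wavelets supported in $S$, so each section is a translated cube. Summing over the ancestors of $S$ gives $|S|^{-1/2}|\langle z,1_S\rangle|\le(1+\sqrt2)\lambda$ on $Z$. Hence
$$\tau(Z)\le1+(1+\sqrt2)^2\lambda^2+n\,\mathbb E(|G_0|-\lambda)_+^2\le2+12\log n .$$
Every interval splits into $O(\log n)$ dyadic intervals. So Haar soft thresholding is spatially adaptive for piecewise constant signals when $d=1$.

## 3. A Norm Satisfying All Local Oracle Inequalities

We now allow arbitrary overlaps between the regions.

**Theorem 3.1** (simultaneous local oracle inequalities). *Let $(S_i,F_i)_{i\in I}$ be a countable family of local models on a finite set $K$, and put $q_i=\dim F_i+1$. Suppose that the numbers $r_i\ge0$ satisfy*
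$$\sum_{i\in I}\mathbb P(\chi^2_{q_i}>r_i)<1 .\tag{5}$$
*Then there is a norm $h$ on $\mathbb R^K$ such that the estimator with penalty $\sigma h$ satisfies*
$$\mathbb E\|\hat\theta_{S_i}-\theta^*_{S_i}\|^2\le\min_{f\in F_i}\|f-\theta^*_{S_i}\|^2+\sigma^2(r_i+q_i)\tag{6}$$
*for all $i\in I$, all $\theta^*\in\mathbb R^K$ and all noise obeying (1).*

*In particular, if $\sum_ie^{-w_i}<1$, the norm can be chosen so that*
$$\mathbb E\,\mathcal E(S_i,F_i)\le2\sigma^2\big(w_i+\sqrt{q_iw_i}+q_i\big)\le3\sigma^2(q_i+w_i)\qquad\text{for all }i.\tag{7}$$
*For the same norm and any $x\geq0$, with probability at least $1-e^{-x}$,*
$$\mathcal E(S_i,F_i)\le\sigma^2(6q_i+10w_i+4x)\qquad\text{for all }i\text{ simultaneously}.\tag{8}$$

We comment on the statement before proving it.

- The remainder does not depend on the signal, on the sizes of the regions, or on how they overlap.
- For $M$ models of bounded dimension, (7) gives $(2+o(1))\sigma^2\log M$. The constant 2 cannot be improved in general, since the minimax risk for vectors in $\mathbb R^M$ with one nonzero entry is $(2+o(1))\sigma^2\log M$ [J19, Chapter 8].
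- By (8), the region may be selected after looking at the data.

*Proof.* Write $V_i$ and $\tau_i$ for the objects of Section 2 attached to $(S_i,F_i)$. Call a section of type $i$ *thin* if its thinness exceeds $r_i+q_i$. By Theorem 2.3, (6) follows if we find a symmetric convex body with no thin section of any type.

*Step 1: pruning.* Let $Z_0$ be a closed Euclidean ball centered at the origin, so large that $\gamma(Z_0)$ exceeds the sum in (5). Let $i_1,i_2,\dots$ be a sequence in which each element of $I$ occurs infinitely often. Define
$$Z_t=\{z\in Z_{t-1}:\ \tau_{i_t}(z;Z_{t-1})\le r_{i_t}+q_{i_t}\},\qquad Z=\bigcap_{t\ge0}Z_t .$$
By Lemma 2.1 and induction, all these sets are compact, convex and symmetric. Removing sections of one type can make sections of another type thin, so we must show that something survives.

*Step 2: a thin section has small measure.* Fix $i$ and drop it from the notation. Let $\gamma_V$ be the standard Gaussian measure on $V$. Consider a nonempty set $Z_{t-1}\cap(\zeta+V)=\zeta+A$, where $\zeta\in V^\perp$ and $A\subset V$. Since $\zeta_S\in F$, the thinness of the corresponding section is
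$$\dim F+\|\zeta_S\|^2+\mathbb E\,{\rm dist}^2(\Pi_VG,A).$$
We claim that if this section is thin, then
$$\gamma_V(A)\le\mathbb P\big(\|\zeta_S\|^2+G_0^2>r\big).\tag{9}$$

If $\|\zeta_S\|^2\ge r$, the right side equals 1. Otherwise put $a=(r-\|\zeta_S\|^2)^{1/2}$. Being thin then means $\mathbb E\,{\rm dist}^2(\Pi_VG,A)>a^2+1$. If we had $\gamma_V(A)\ge\mathbb P(G_0>a)$, the Gaussian isoperimetric inequality [B75] would give
$$\mathbb P\big({\rm dist}(\Pi_VG,A)>s\big)\le\mathbb P(a+G_0>s)\qquad\text{for all }s\ge0 .$$
This would imply $\mathbb E\,{\rm dist}^2(\Pi_VG,A)\le a^2+1$, a contradiction. Hence $\gamma_V(A)<\mathbb P(G_0>a)$, which proves (9).

*Step 3: each coset is emptied at most once.* Let $D_i$ be the union of the sets $Z_{t-1}\setminus Z_t$ over all $t$ with $i_t=i$. Such a step either leaves a coset of $V_i$ untouched or empties it, and an empty coset stays empty. Thus the intersection of $D_i$ with any coset of $V_i$ is either empty or comes from a single thin section.

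For $\zeta=\Pi_{V_i^\perp}G$, the variable $\|\zeta_{S_i}\|^2$ has law $\chi^2_{\dim F_i}$. Fubini's theorem and (9) give $\gamma(D_i)\le\mathbb P(\chi^2_{q_i}>r_i)$. Consequently
$$\gamma(Z)\ge\gamma(Z_0)-\sum_i\gamma(D_i)>0 .$$
So $Z$ has nonempty interior, and $h=h_Z$ is a norm.

*Step 4: the limit has no thin section.* Fix $z\in Z$ and $i\in I$. The compact sections $Z_t(z)$ of type $i$ decrease to $Z(z)$. The distances to them therefore increase to the distance to $Z(z)$, and monotone convergence gives $\tau_i(z;Z_t)\uparrow\tau_i(z;Z)$. Since $z$ survives infinitely many steps of type $i$, we get $\tau_i(z;Z)\le r_i+q_i$. This proves (6).

For (7), take $r_i=q_i+2\sqrt{q_iw_i}+2w_i$, so that $\mathbb P(\chi^2_{q_i}>r_i)\le e^{-w_i}$ by [LM00, Lemma 1]. For (8), apply (3) at level $w_i+x$ and sum over $i$. ∎

The remaining results are proved in the Appendix.

## 4. Spatially Adaptive Norms on the Lattice

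### 4.1. Result for Piecewise Polynomials in General Dimensions

Fix a degree $m\ge0$. For nonempty $\mathsf T\subset L_{d,n}$, let $\mathcal P_{\mathsf T}$ be the set of all partitions of $\mathsf T$ into axis aligned rectangles. For $P\in\mathcal P_{\mathsf T}$, let $\Theta_P\subset\mathbb R^{\mathsf T}$ consist of the functions that are polynomials of degree at most $m$ on each rectangle of $P$.

**Theorem 4.1** (arbitrary regions and rectangular partitions). *There is a norm $h$, depending only on $n,d,m$, such that the estimator with penalty $\sigma h$ satisfies, for every $\theta^*$ and every nonempty $\mathsf T\subset L_{d,n}$,*
$${\rm MSE}(\hat\theta_{\mathsf T},\theta^*_{\mathsf T})\le\frac1{|\mathsf T|}\min_{P\in\mathcal P_{\mathsf T},\ \theta\in\Theta_P}\Big(\|\theta-\theta^*_{\mathsf T}\|^2+C_{m,d}\,\sigma^2|P|\log\frac{eN}{|P|}\Big).$$

**Remark.** The order $\sigma^2k\log(eN/k)$ is already the minimax total risk over signals with $k$ rectangular pieces when $\mathsf T=K$ [CG21, Lemma 3.1]. Requiring the same bound on all $2^N-1$ regions therefore costs only a constant factor.

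### 4.2. Result for Univariate Functions of Bounded Variation

For an interval $\mathsf T\subset[n]$, let $V^*_{\mathsf T}$ be the sum of $|\theta^*_{u+1}-\theta^*_u|$ over neighboring points of $\mathsf T$.

**Theorem 4.2.** *Let $d=1$. There is a norm $h$, depending only on $n$, such that the estimator with penalty $\sigma h$ satisfies, for every $\theta^*$ and every interval $\mathsf T$,*
$${\rm MSE}(\hat\theta_{\mathsf T},\theta^*_{\mathsf T})\le C\Big(\frac{\sigma^2V^*_{\mathsf T}}{|\mathsf T|}\Big)^{2/3}+C\,\frac{\sigma^2\log en}{|\mathsf T|}.$$

**Remark.** The first term is the classical minimax rate on $\mathsf T$. It is free of the logarithms and the factor involving $\|\theta^*\|_\infty$ that appear in [CG22, Section 4.2]. One norm can satisfy Theorems 4.1 and 4.2 together: merge the two families of models and add $\log2$ to each weight.

## 5. Spatially Adaptive Convex Penalties Are Complicated

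In this section $K=L_{d,n}$ with $d\ge2$, the noise $\epsilon$ is standard Gaussian, and $g$ is any convex penalty.

For $b$ dividing $n$, a *slab of width $b$* is a rectangle of the form $\{u:(l-1)b<u_j\le lb\}$, with $j\in[d]$ and $l\in[n/b]$. A slab of width one is a *slice*. For $B\in[1,\infty]$ define
$$\rho_{b,B}(g)=\sup\ \sigma^{-2}\,{\rm MSE}(\hat\theta_H,\theta^*_H).$$
The supremum is over slabs $H$ of width $b$ and signals that are constant on $H$ and satisfy $\|\theta^*\|_\infty\le B\sigma$. We write $\rho(g)=\rho_{1,1}(g)$.

The raw data have $\rho=1$. Spatial adaptivity requires $\rho\le{\rm polylog}(N)/n^{d-1}$, and the norm of Theorem 4.1 with $m=0$ has $\rho\le C_d\log(eN)/n^{d-1}$.

### 5.1. Result for All Convex Penalties

A *sign tensor* is an array $v=a_1\otimes\cdots\otimes a_d$ with each $a_j\in\{-1,1\}^n$.

**Theorem 5.1** (constant slices force rank one denoising). *Let $\rho=\rho(g)$. For every sign tensor $v$ and $0\le s\le2^{-d-1}$, the signal $\theta^*=\sigma sv$ satisfies*
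$${\rm MSE}(\hat\theta,\theta^*)\le\sigma^2\big(\rho+7d2^ds\sqrt\rho\big).$$

**Remark.** A typical sign tensor is constant on no slice and has of order $N$ rectangular pieces. Spatial adaptivity by itself therefore makes no useful promise about it. Yet with a convex penalty, the relative error tends to zero as soon as $\rho=o(s^2)$.

### 5.2. Result for Lasso Type Penalties

Call $g$ a *generalized lasso with $M$ terms* if, for some matrices $X,A_1,\dots,A_M$ of arbitrary sizes,
$$g(\theta)=\inf\Big\{\sum_{k=1}^M\|A_k\beta\|:\ X\beta=\theta\Big\}.$$
Tuning parameters are absorbed into the $A_k$. The class includes:

- isotropic and anisotropic total variation, and trend filtering on the lattice;
- soft thresholding and soft block thresholding in any basis;
- the lasso and the group lasso over any dictionary;
- sums and infimal convolutions of these.

**Theorem 5.2.** *Every generalized lasso with $M$ terms satisfies*
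$$\text{(a)}\quad\rho(g)\ge\frac{c_d}{(\log eM)^{2d}},\qquad\qquad\text{(b)}\quad\rho_{b,\infty}(g)\ge\frac{c_d}{b^d(\log eM)^{d}}\quad\text{for every }b\text{ dividing }n.$$

We note three consequences.

1. Suppose $M$ is polynomial in $N$. By (a), there are a bounded signal and a slice on which it is constant where the estimator beats the raw data by at most a polylogarithmic factor. This settles the question in [CG22] negatively for total variation denoising, trend filtering and soft wavelet shrinkage when $d\ge2$, for every deterministic tuning. Example 2.4 shows that the theorem fails for $d=1$.

2. The lasso over the indicators of all rectangles fails as well. Constraining the sum of the residuals over each rectangle is thus no substitute for the pruning in Section 3.

3. The failure is not confined to slices. By (b), the worst case total squared error on a constant slab of aspect ratio $\ell=n/b$ is at least $c_d\sigma^2\ell^{d-1}/(\log eM)^d$.

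### 5.3. Result for Polynomial Time Penalties

We use the following standard hypothesis about the spiked tensor model of [RM14].

**Tensor PCA conjecture.** *Fix $d\ge3$ and $\delta>0$, and let $a$ be uniform on $\{-1,1\}^n$. No polynomial time test distinguishes $G$ from $n^{-d/4-\delta}a^{\otimes d}+G$ with both error probabilities tending to zero.*

It is supported by low degree lower bounds [KWB19]. For tests with very small type I error, such as ours, it is also supported by a reduction from a hypergraph planted clique problem [BB20].

**Corollary 5.3.** *Let $d\ge3$ and assume the tensor PCA conjecture. Let $(g_n)$ be convex penalties for which (2) can be computed to Euclidean accuracy $\sigma$ in polynomial time. Then*
$$\limsup_{n\to\infty}\ n^{d/2+\delta}\rho(g_n)=\infty\qquad\text{for every }\delta>0 .$$
*Since $d/2<d-1$, these estimators are not spatially adaptive.*

**Remark.** The estimator of [CG22] attains $\rho\le{\rm polylog}(N)/n^{d-1}$ in near linear time. So the statistical task is computationally easy, and it has a convex solution by Theorem 4.1. Under the conjecture, every convex solution is intractable.

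## 6. Discussion

### 6.1. Scope of the Results

Theorem 3.1 gives a construction but no efficient algorithm. Corollary 5.3 indicates that none exists in general. That corollary is our only conditional result.

The lower bounds concern deterministic convex penalties. They do not cover tuning parameters chosen from the data, or nonconvex methods such as Dyadic CART and hard thresholding.

### 6.2. Open Problems

1. For $d=2$, sign tensors are rank one matrices, which the nuclear norm denoises efficiently. Is there a spatially adaptive convex penalty in the plane that can be computed in polynomial time?

2. Condition (5) is sufficient but not necessary, as families of disjoint regions show. If some estimator attains a given list of local remainders, does some norm attain the same list up to a universal constant?

## 7. Appendix

By rescaling, we take $\sigma=1$ throughout.

### 7.1. Proof of Theorem 4.1

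Apply Theorem 3.1 to the models $(\bigcup P,\Theta_P)$, where $P$ ranges over all nonempty collections of disjoint rectangles. If $|P|=k$, then $\dim\Theta_P\le k\binom{m+d}d$.

We count the collections of size $k$. Record the set of lowest corners of the rectangles. For each $j\in[d]$, also record the set of corners that are highest in coordinate $j$ and lowest in the others. These $d+1$ sets, each of size $k$, determine $P$. Indeed, walk from a lowest corner in direction $j$ until the first point of the $j$th set, which may be the starting point. By disjointness, that point belongs to the same rectangle and gives its $j$th side length.

There are thus at most $\binom Nk^{d+1}\le(eN/k)^{(d+1)k}$ collections of size $k$. The weights $w_P=(d+1)k\log(eN/k)+k$ satisfy $\sum_Pe^{-w_P}\le\sum_{k\ge1}e^{-k}<1$. The theorem follows from (7). ∎

### 7.2. Proof of Theorem 4.2

For any probability measure $Q$, the monotone functions with values in $[0,1]$ have $L^2(Q)$ metric entropy at most $C/\delta$ at radius $\delta$ [VW96, Theorem 2.7.5]. A vector in $\mathbb R^{\mathsf T}$ with first entry 0 and variation at most $L$ is a difference of two nondecreasing vectors with values in $[0,L]$. The set of such vectors therefore has a Euclidean $\delta$-net of log cardinality at most $C_1L|\mathsf T|^{1/2}/\delta$, with $C_1$ absolute.

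For each interval $\mathsf T$ and each integer $j\ge0$, take such a net with $L_j=2^j|\mathsf T|^{-1/2}$ and $\delta_j=2^{j/3}$. Its log cardinality is at most $C_1\delta_j^2$. To each net point $u$ attach the model $(\mathsf T,{\rm span}\{1_{\mathsf T},u\})$, with weight $w=C_1\delta_j^2+j+2\log en$. Then $\sum e^{-w}<1$.

Given $\theta^*$ and $\mathsf T$, choose the least $j$ with $L_j\ge V^*_{\mathsf T}$. Then
$$j\le\delta_j^2\le1+2\big((V_{\mathsf T}^*)^2|\mathsf T|\big)^{1/3},$$
and one of the corresponding models is within distance $\delta_j$ of $\theta^*_{\mathsf T}$. By (7), the risk on $\mathsf T$ is at most $C(\delta_j^2+\log en)$. ∎

### 7.3. Proof of Theorem 5.1

Define
$$\psi(y)=\min_\theta\ \tfrac12\|y-\theta\|^2+g(\theta),\qquad\Psi(\theta)=\mathbb E\,\psi(\theta+G).$$
The function $\psi$ is convex, with Lipschitz gradient $y-\hat\theta(y)$ [R70, Theorem 31.5]. Hence $\Psi$ is finite, convex and differentiable, and
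$$\nabla\Psi(\theta)=\theta-\mathbb E\,\hat\theta(\theta+G).$$
In words, the bias is minus the gradient of a convex function.

Call a sign tensor a *$b$-sign tensor* if each factor $a_j$ is constant on the intervals $((l-1)b,lb]$.

**Lemma 7.1.** *Let $\rho=\rho_{b,B}(g)$. Then $\mathbb E\|\hat\theta(G)\|^2\le\rho N$. Moreover, for every $b$-sign tensor $v$ and every real $s$ with $|s|\le2^{-d}B$,*
$$\Psi(sv)-\Psi(0)\le d2^d\,|s|\sqrt\rho\,N .\tag{10}$$

*Proof.* The first claim follows by partitioning $K$ into parallel slabs.

Let $|t|\le B$. Suppose $\theta$ and $\theta'$ take values in $\{0,t\}$, and $\theta'$ is obtained from $\theta$ by overwriting a slab $H$ of width $b$ with a constant. Since $\theta'$ is constant on $H$, Jensen's inequality gives $\|(\nabla\Psi(\theta'))_H\|^2\le\rho|H|$. By convexity,
$$\Psi(\theta')-\Psi(\theta)\le\langle\nabla\Psi(\theta'),\theta'-\theta\rangle\le|t|\sqrt\rho\,|H| .$$

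Let $E=E_1\times\dots\times E_d$, where each $E_j$ is a union of intervals $((l-1)b,lb]$. Starting from zero, write $t$ on the slabs with $u_1\in E_1$. Then, for $j=2,\dots,d$, write 0 on the slabs with $u_j\notin E_j$. This reaches $t1_E$ in at most $dn/b$ steps, each on a slab of size $Nb/n$. Therefore
$$\Psi(t1_E)-\Psi(0)\le d|t|\sqrt\rho\,N .$$

Finally, the signs of the factors of $v$ split $K$ into $2^d$ such product sets, some possibly empty. So $sv$ is an average of $2^d$ vectors of the form $\pm2^ds1_E$, and (10) follows from convexity. ∎

To prove the theorem, take $b=B=1$, $\theta=sv$ and $\kappa=d2^d\sqrt\rho$. Convexity gives $\Psi(\theta)\ge2\Psi(0)-\Psi(-\theta)$. Using this and (10),
$$\langle\nabla\Psi(\theta),\theta\rangle\le\Psi(2\theta)-\Psi(\theta)\le[\Psi(2\theta)-\Psi(0)]+[\Psi(-\theta)-\Psi(0)]\le3\kappa sN .$$
Thus $\mathbb E\langle\hat\theta(\theta+G),\theta\rangle\ge(s^2-3\kappa s)N$.

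Since $\hat\theta$ is 1-Lipschitz, $\|\hat\theta(\theta+G)\|\le\|\theta\|+\|\hat\theta(G)\|$. Hence $\mathbb E\|\hat\theta(\theta+G)\|^2\le(s+\sqrt\rho)^2N$. Expanding the square,
$${\rm MSE}(\hat\theta,\theta)\le(s+\sqrt\rho)^2-2(s^2-3\kappa s)+s^2=\rho+2s\sqrt\rho+6\kappa s .$$
This is at most $\rho+7d2^ds\sqrt\rho$. ∎

### 7.4. Proof of Theorem 5.2

Let $\rho=\rho_{b,B}(g)$, with $b=B=1$ in (a) and $B=\infty$ in (b). We may assume $b^d\rho\le1/12$.

The penalty $g$ is a seminorm on the range of $X$ and is infinite elsewhere. Computing its conjugate shows that it is the support function of the closed, convex, symmetric set
$$Z=\Big\{z:\ X^\top z=\sum_kA_k^\top u_k\ \text{ for some }u_1,\dots,u_M\text{ with }\|u_k\|\le1\Big\}.$$
By Moreau's identity, $\hat\theta(y)=y-\Pi_Zy$ and
$$\psi(y)=\max_{z\in Z}\ \langle y,z\rangle-\tfrac12\|z\|^2 .\tag{11}$$
We will find a point of $Z$ that is well correlated with a sign tensor, and compare (11) with (10).

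*Step 1: linearizing the projection.* Let $z_0=\Pi_ZG$. By symmetry $\mathbb Ez_0=0$, and Lemma 7.1 gives $\mathbb E\|G-z_0\|^2\le\rho N$. Let $(u_k)$ be the tuple of least norm witnessing $z_0\in Z$, and define the matrices
$$T=\mathbb E[z_0G^\top],\qquad U_k=\mathbb E[u_kG^\top].$$
Then $X^\top T=\sum_kA_k^\top U_k$. The entries of $G$ are orthonormal in $L^2$, so Bessel's inequality bounds the Frobenius norms:
$$\|U_k\|_F^2\le\mathbb E\|u_k\|^2\le1,\qquad\|I-T\|_F^2\le\mathbb E\|G-z_0\|^2\le\rho N .$$

*Step 2: choosing a sign tensor.* Let $v$ be a uniformly random $b$-sign tensor. The matrix $\mathbb E\,vv^\top$ is $b^d$ times an orthogonal projection. Hence
$$\mathbb E\|v-Tv\|^2\le b^d\rho N\le N/12,\qquad\mathbb E\|U_kv\|^2\le b^d .$$

Each entry of $U_kv$ is a polynomial of degree at most $d$ in independent signs. Such a polynomial $Y$ satisfies $\|Y\|_{L^q}\le(q-1)^{d/2}\|Y\|_{L^2}$ for $q\ge2$ [O14, Theorem 9.21]. By Minkowski's inequality in $L^{q/2}$, we get $(\mathbb E\|U_kv\|^q)^{1/q}\le(qb)^{d/2}$. With $q=2\log eM$, this yields
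$$\mathbb E\max_k\|U_kv\|\le M^{1/q}(qb)^{d/2}\le\sqrt e\,(qb)^{d/2}.$$

Put $\mu=5(qb)^{d/2}$. By Markov's inequality, each of the events $\|v-Tv\|^2>N/4$ and $\max_k\|U_kv\|>\mu$ has probability at most $1/3$. Fix a $v$ for which neither occurs, and put $z_1=Tv/\mu$. The vectors $U_kv/\mu$ witness that $z_1\in Z$, and
$$\langle z_1,v\rangle\ge\frac N{2\mu},\qquad\|z_1\|^2\le N .\tag{12}$$

*Proof of (b).* By (11), $\Psi(sv)\ge s\langle v,z_1\rangle-N/2$. Divide by $s$, let $s\to\infty$, and use (10) and (12). This gives $d2^d\sqrt\rho\ge1/(2\mu)$, which is (b).

*Proof of (a).* Take $s=2^{-d}$, $\eta=s/(8\mu)$ and $z=(1-\eta)z_0+\eta z_1\in Z$. By (11),
$$\psi(sv+G)\ge s\langle v,z\rangle+\tfrac12\|G\|^2-\tfrac12\|G-z\|^2,\qquad\psi(G)\le\tfrac12\|G\|^2 .$$
Also,
$$\tfrac12\mathbb E\|G-z\|^2\le\mathbb E\|G-z_0\|^2+\eta^2\mathbb E\|G-z_1\|^2\le(\rho+2\eta^2)N .$$
Combining these bounds with (10), (12) and $\mathbb Ez_0=0$, we obtain
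$$d\sqrt\rho\ \ge\ \frac{\Psi(sv)-\Psi(0)}N\ \ge\ \frac{s\eta}{2\mu}-2\eta^2-\rho\ =\ \frac{s^2}{32\mu^2}-\rho .$$
Since $\rho\le\sqrt\rho$, it follows that $\rho\ge c_d\mu^{-4}$, which is (a). ∎

### 7.5. Proof of Corollary 5.3

Suppose that $\rho(g_n)=O(n^{-d/2-\delta})$, where we may take $0<\delta<1$. Put $s=n^{-d/4-\delta/3}$. Then $\rho(g_n)=o(s^2)$, and $s^2N$ grows as a positive power of $n$.

Let $n$ be large. If $y=G$, Lemma 7.1 gives $\mathbb E\|\hat\theta\|\le\frac14s\sqrt N$. If $y=sa^{\otimes d}+G$, Theorem 5.1 gives $\mathbb E\|\hat\theta\|\ge\frac34s\sqrt N$ for every $a\in\{-1,1\}^n$.

Compute $\hat\theta$ to accuracy 1, and reject the null hypothesis when the norm of the output exceeds $\frac12s\sqrt N$. The function $y\mapsto\|\hat\theta(y)\|$ is 1-Lipschitz. By Gaussian concentration, both error probabilities are at most
$$\exp\Big(-\tfrac12\big(\tfrac14s\sqrt N-1\big)^2\Big)\to0 .$$
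This polynomial time test contradicts the conjecture. ∎
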